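# REACHING SECOND ORDER POINTS WITHOUT A MODULUS OF CONTINUITY FOR THE HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be of class $C^2$ on $\mathbb R^n$, with $f(x_0)-\inf f\le\Delta$. We study the cost of finding a point where the gradient has norm at most $\varepsilon$ and the hessian has no eigenvalue below $-\gamma$. No modulus of continuity is assumed for the hessian, only upper bounds $L_1\ge\dots\ge L_n\ge0$ on its ordered eigenvalues. Put $D=\prod_i(1+L_i/\gamma)$. A search along Gaussian directions finds such a point after $O\big(D\,[1+(1+\ln D)^2\gamma\Delta/\varepsilon^2]\big)$ evaluations on average. Conversely, every randomized algorithm needs at least $D$ evaluations on average in the worst case, even if it sees derivatives of all orders. If $L_1>0$, no deterministic algorithm has a finite worst-case bound. For an $L$-Lipschitz gradient, $\gamma=\sqrt\varepsilon$ and fixed $n\ge7$, $L$ and $\Delta$, the optimal expected cost is asymptotic to $L^n\varepsilon^{-n/2}$ as $\varepsilon\to0$.

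AMS Classifications: 65K05, 90C30, 90C60.

Key Words: unconstrained optimization, second order conditions, negative curvature, random search, oracle complexity.

## 1.- Introduction

McCormick [11], Moré and Sorensen [12] and Auslender [2] designed curvilinear searches whose limit points satisfy the second order necessary conditions. Amaya [1] placed such methods in a common framework, in which the objective is only required to be $C^2$ with a compact level set. These results do not say how long one must wait for an approximate second order point.

Later work answered that question for a smaller class of functions. If the hessian is $\rho$-Lipschitz, cubic regularization needs $O(\Delta\rho^{1/2}\varepsilon^{-3/2}+\Delta\rho^2\gamma^{-3})$ iterations ([13], [3]). Under the same hypothesis there are bounds for line searches and negative curvature methods ([14], [5]), perturbed gradient descent [8] and random search [9]. All of them blow up with $\rho$. We know of no earlier bound that is free of the modulus of continuity of the hessian.

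One could expect that none exists. One order lower, Zhang et al. [17] showed that no algorithm, randomized or not, finds a small generalized gradient of a Lipschitz function within a uniformly bounded number of steps.

We show that the second order problem behaves differently. An upper bound on the hessian is enough, provided that the algorithm is randomized, and the cost is governed by

$$D=\prod_{i=1}^n\Big(1+\frac{L_i}{\gamma}\Big),$$

where $L_i\ge 0$ bounds the $i$-th largest eigenvalue. Theorem 3.1 gives the upper bound, and Theorem 5.1 shows that no algorithm can do better than $D$. If the gradient requirement is dropped, the optimal expected cost lies between $D$ and $D+1$.

For an $L$-Lipschitz gradient, $D=(1+L/\gamma)^n$. The dimension, however, enters only through $D$. If at most $r$ eigenvalues are positive, the bound is polynomial in $1/\gamma$ for fixed $r$ and independent of $n$. If the positive eigenvalues have sum at most $T$, it holds with $D=e^{T/\gamma}$ in every dimension.

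The algorithm is a form of the random search of Matyas [10]. Bounds for derivative-free methods in terms of the trace of the hessian appear in [16]. Our proof starts from the method of sliding paraboloids, which underlies the Aleksandrov–Bakelman–Pucci estimate and Jensen's lemma ([7, §9.1], [4, Lemma A.3], [15]). What we add is a Gaussian version of that estimate, which loses no dimensional factor and applies around any iterate, and a matching lower bound.

The results have two limitations. We do not prove that the factor multiplying $D$ in Theorem 3.1 is necessary. Also, the functions in the lower bound have very large third derivatives, so the bounds quoted above remain preferable when $\rho$ is moderate.

## 2.- The algorithm.

Let $f:\mathbb R^n\to\mathbb R$ be of class $C^2$, with hessian $H$. The Euclidean norm is $|\cdot|$. For a number or a symmetric matrix $A$, we write $A=A_+-A_-$ for its decomposition into positive and negative parts. Given $\varepsilon,\gamma>0$, put

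$$M=\{x\in\mathbb R^n:\ |\nabla f(x)|\le\varepsilon,\ H(x)\succeq-\gamma I\},\qquad \sigma=\varepsilon/\gamma .$$

At iteration $k=0,1,2,\dots$ we draw a standard Gaussian vector $\xi_k$ and a stepsize $t_k$ uniform in $]0,\sigma[$, independently of each other and of the past. The trial point is

$$z_k=x_k+t_k\xi_k. \tag{2.1}$$

If $z_k\in M$ we stop. Otherwise we choose, measurably, any $x_{k+1}$ such that

$$f(x_{k+1})\le\min\{f(x_k),f(z_k)\}. \tag{2.2}$$

We denote by $N$ the number of trial points generated.

The *basic version* takes for $x_{k+1}$ the better of $x_k$ and $z_k$. It uses derivatives only in the stopping test, and it needs no constant of the problem. Rule (2.2) also allows this choice to be followed by a step of any curvilinear descent method. Our bounds on $N$ therefore apply to the methods considered in [1], once the trial (2.1) is added to each iteration.

## 3.- Complexity of the algorithm.

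We work under two assumptions:

$$f(x_0)-\inf f\le\Delta, \tag{3.1}$$

$$\det\big(I+H(x)_+/\gamma\big)\le D\quad\text{for all }x\in\Omega, \tag{3.2}$$

where $\Omega=\{x: f(x)\le f(x_0)+\gamma\sigma^2/2\}$. The second one holds for some $D$ whenever $\Omega$ is compact. It places no restriction on the negative eigenvalues, or on how fast eigenvalues and eigenvectors vary. We set

$$\ell=\min\{n,\ 1+\ln D\}.$$

The next three lemmas concern a single iteration. Fix $\theta\in]0,1[$ and a current point whose value is at most $f(x_0)$. Translate it to the origin, so that the trial point is $Z=t\xi$. Put

$$\eta=\frac{\theta^2\gamma\sigma^2}{18\,\ell},\qquad v=f-f(0),\qquad w=1+\frac v\eta .$$

We flatten $f$ below the level $f(0)-\eta$, so that the origin becomes almost a global minimizer. Let $\chi(s)=s$ for $s\ge0$ and $\chi(s)=\arctan s$ for $s<0$, and define

$$h=\eta\Big(\frac\pi2+\chi(w)\Big).$$

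This function is $C^2$ and satisfies $h>0$, $h\ge v$ and $h(0)\le3\eta$. Since $0<\chi'\le1$ and $\chi''(s)=2s_-\chi'(s)^2$, we have

$$\nabla^2h=\chi'(w)H+\frac{2w_-}{\eta}\nabla h\nabla h^T\ \preceq\ K:=H_++\frac{2w_-}{\eta}\nabla h\nabla h^T. \tag{3.3}$$

Consider the Moreau envelope

$$F(y)=\min_z\Big\{h(z)+\frac\gamma2|z-y|^2\Big\}. \tag{3.4}$$

The minimum is attained. The function $F-\gamma|\cdot|^2/2$ is concave, so $F$ is locally Lipschitz and differentiable almost everywhere. Put $\Phi(z)=z+\nabla h(z)/\gamma$. Every minimizer $z$ in (3.4) satisfies

$$\Phi(z)=y,\qquad \Phi'(z)=I+\nabla^2h(z)/\gamma\succeq0,\qquad \frac\gamma2|z-y|^2\le F(y). \tag{3.5}$$

If $F$ is differentiable at $y$, then $z=y-\nabla F(y)/\gamma$.

Let $S$ be the set of minimizers associated with the points $y$ for which $F(y)<\gamma\sigma^2/2$. It is a Borel set, since

$$S=\Big\{z:\ h(z)+\frac\gamma2|z-\Phi(z)|^2=F(\Phi(z))<\frac{\gamma\sigma^2}2\Big\}.$$

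The first lemma says that a point of $S$ either belongs to $M$ or gives a definite decrease.

**Lemma 3.1.** *Assume (3.2) and let $z\in S$. Then $z\in\Omega$ and $|z-\Phi(z)|<\sigma$. Moreover:*

*i) if $v(z)\ge-\eta$, then $z\in M$, $\Phi'(z)=I+H(z)/\gamma$ and $\det\Phi'(z)\le D$;*

*ii) if $v(z)<-\eta$, then $\det\Phi'(z)\le D\,C_\theta\,v(z)_-$, where*

$$C_\theta=\frac{2\varepsilon^2}{\gamma\eta^2}=\frac{648\,\ell^2\gamma}{\theta^4\varepsilon^2}.$$

**Proof:** We have $v(z)\le h(z)<\gamma\sigma^2/2$, so $z\in\Omega$. By (3.5), $|z-\Phi(z)|<\sigma$, that is, $|\nabla h(z)|<\varepsilon$.

In case (i), $w(z)\ge0$, so $h$ and $f$ have the same gradient and hessian at $z$. The claims follow from (3.5) and (3.2).

In case (ii), put $\Lambda=2\varepsilon^2/(\gamma\eta)=36\ell/\theta^2\ge1$. We have $0\preceq\Phi'(z)\preceq I+K/\gamma$. The formula for the determinant of a rank one update gives

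$$\det\Phi'(z)\le D(1+\Lambda w_-)\le D\Lambda(1+w_-)=D\Lambda\,v(z)_-/\eta .\qquad\blacksquare$$

**Lemma 3.2.** *Assume (3.2) and let $G=\min\{F,\gamma\sigma^2/2\}$. For every $s>0$,*

$$\mathbb E\,G(s\xi)\le3\eta+\gamma\ell s^2/2 .$$

**Proof:** We first show that at every point $y$, $G$ is touched from above by a $C^2$ function whose laplacian at $y$ is at most $\gamma\ell$. If $F(y)\ge\gamma\sigma^2/2$, a constant does this.

Otherwise, let $z\in S$ be a minimizer in (3.4) and put $B=(I+K(z)/\gamma)^{-1}$. The function

$$y'\mapsto h\big(z+B(y'-y)\big)+\frac\gamma2\big|z+B(y'-y)-y'\big|^2$$

is at least $F$ everywhere and equals $F$ at $y$. By (3.3), its hessian at $y$ is at most

$$BKB+\gamma(I-B)^2=\gamma(I-B).$$

Clearly $\operatorname{tr}(I-B)\le n$. Let $B_0=(I+H(z)_+/\gamma)^{-1}$. The matrix $B_0-B$ has rank at most one and lies between $0$ and $I$. Using $a/(1+a)\le\ln(1+a)$ and (3.2), we obtain

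$$\operatorname{tr}(I-B)\le1+\operatorname{tr}(I-B_0)\le1+\ln D .$$

This proves the assertion.

Now take $c>\gamma\ell$. On the ball $|y|\le r$, let $u$ be the harmonic function with the same boundary values as $G-c|y|^2/(2n)$. The difference $G-c|y|^2/(2n)-u$ has no interior minimum, because it is touched from above at each point by a function with negative laplacian there. It is therefore nonnegative. Evaluating at the origin, we find that the mean of $G$ on the sphere $|y|=r$ is at most $G(0)+cr^2/(2n)$.

Finally, take $r=s|\xi|$ and let $c\downarrow\gamma\ell$. The result follows from $\mathbb E|\xi|^2=n$ and $G(0)\le h(0)\le3\eta$. ■

The following lemma is the main estimate. Its proof reduces a comparison of Gaussian densities to an integration along each ray.

**Lemma 3.3.** *Assume (3.2). For $R\in]0,\infty]$ let $S_R=\{z\in S:|z|\le(R+1)\sigma\}$. Then*

$$\mathbb E\big[\mathbf 1_{S_R}(Z)\det\Phi'(Z)\big]\ \ge\ \mathbb P(|\xi|\le R)-\theta .$$

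**Proof:** Fix $t\in]0,\sigma[$ and let $\phi_t$ be the density of $t\xi$. Put

$$E_t=\{y:\ |y|\le Rt,\ F(y)<\gamma\sigma^2/2\}.$$

For almost every $y\in E_t$, the point $z(y)=y-\nabla F(y)/\gamma$ is defined, belongs to $S_R$ by Lemma 3.1, and satisfies $\Phi(z(y))=y$. The area formula [6] for the $C^1$ map $\Phi$ gives

$$\int_{S_R}\phi_t(z)\det\Phi'(z)\,dz=\int\sum_{z\in S_R,\ \Phi(z)=y}\phi_t(z)\,dy\ \ge\ \int_{E_t}\phi_t(z(y))\,dy. \tag{3.6}$$

By (3.5), $|\nabla F|^2\le2\gamma F$. Hence

$$|z(y)|^2\le|y|^2-\frac2\gamma\big(\langle y,\nabla F(y)\rangle-F(y)\big),$$

and therefore

$$\phi_t(z(y))\ge\phi_t(y)\exp\Big(\frac{\langle y,\nabla F(y)\rangle-F(y)}{\gamma t^2}\Big). \tag{3.7}$$

Define the locally Lipschitz function

$$\psi_\xi(t)=t+\frac{F(t\xi)}{\gamma t},\qquad t>0 .$$

For almost every $(t,\xi)$, the exponent in (3.7) at $y=t\xi$ equals $\psi_\xi'(t)-1$. Averaging (3.6) over $t$, we get

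$$\mathbb E\big[\mathbf 1_{S_R}(Z)\det\Phi'(Z)\big]\ge\frac1\sigma\,\mathbb E\big[\mathbf 1_{\{|\xi|\le R\}}\,\mathcal I(\xi)\big], \tag{3.8}$$

where

$$\mathcal I(\xi)=\int_0^\sigma\mathbf 1_{\{F(t\xi)<\gamma\sigma^2/2\}}\,e^{\psi'_\xi(t)-1}\,dt .$$

Let $s=\theta\sigma/(3\ell)$. We claim that

$$\mathcal I(\xi)\ge\sigma-s-\frac{G(s\xi)}{\gamma s}. \tag{3.9}$$

Note that $t+\sigma^2/(2t)\ge\sigma$ for all $t>0$. There are two cases.

A) If $F(s\xi)\ge\gamma\sigma^2/2$, the right hand side of (3.9) is $\sigma-s-\sigma^2/(2s)\le0$.

B) Otherwise, let $s'$ be the first $t\in[s,\sigma]$ with $F(t\xi)=\gamma\sigma^2/2$, or $s'=\sigma$ if there is none. Either way, $\psi_\xi(s')\ge\sigma$. Since $e^{a-1}\ge a$ for all real $a$,

$$\mathcal I(\xi)\ge\int_s^{s'}\psi_\xi'(t)\,dt\ge\sigma-\psi_\xi(s),$$

which is (3.9).

By Lemma 3.2 and the choice of $s$ and $\eta$,

$$s+\frac{\mathbb E\,G(s\xi)}{\gamma s}\le\frac{3\ell s}2+\frac{3\eta}{\gamma s}=\theta\sigma .$$

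Since $G\ge0$, substituting (3.9) in (3.8) completes the proof. ■

**Theorem 3.1.** *Let $f$ be $C^2$ and satisfy (3.1) and (3.2). Then algorithm (2.1)–(2.2) stops almost surely at a point of $M$, and for every $\theta\in]0,1[$,*

$$\mathbb E\,N\le\frac D{1-\theta}\Big(1+\frac{648\,\ell^2}{\theta^4}\,\frac{\gamma\Delta}{\varepsilon^2}\Big).$$

**Proof:** By Lemma 3.1,

$$\mathbf 1_S\det\Phi'\le D\,(\mathbf 1_M+C_\theta v_-).$$

Apply Lemma 3.3 with $R=\infty$. Conditionally on the past, whenever iteration $k$ is carried out,

$$\frac{1-\theta}D\le\mathbb P(z_k\in M)+C_\theta\,\mathbb E\big(f(x_k)-f(z_k)\big)_+ . \tag{3.10}$$

Iteration $k$ is carried out exactly on the event $\{N>k\}$. Integrate (3.10) over this event and sum over $k$. The left hand sides add up to $(1-\theta)\,\mathbb EN/D$. The probabilities add up to at most one. By (2.2) and (3.1), the sum of the decreases $(f(x_k)-f(z_k))_+$ is at most $\Delta$. ■

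## 4.- The case of fixed dimension.

When $n$ is fixed, the cost of descending can be separated from the cost of hitting $M$, and the former is only of order $\sqrt D$ per decrease.

**Theorem 4.1.** *Let $f$ be $C^2$ and satisfy (3.1), with $H\preceq LI$ on $\Omega$ and $\gamma\le L$. For every $\theta\in]0,1/2[$ there is a constant $C=C(n,\theta)$ such that*

$$\mathbb E\,N\le\frac{(1+L/\gamma)^n}{1-2\theta}+C\Big(\frac L\gamma\Big)^{n/2}\frac{\gamma\Delta}{\varepsilon^2}.$$

**Proof:** Assumption (3.2) holds with $D=(1+L/\gamma)^n$. Choose $R=R(n,\theta)$ with $\mathbb P(|\xi|\le R)\ge1-\theta$, and consider one iteration in the notation of section 3.

A) If $v\ge-\eta$ on $S_R$, Lemmas 3.1 and 3.3 give $\mathbb P(Z\in M)\ge(1-2\theta)/D$.

B) Otherwise there is a point $z$ with $|z|\le(R+1)\sigma$ and $v(z)<-\eta$. Put $r=\sqrt{\eta/L}\le\sigma$, and let $p$ satisfy $|p|\le r$ and $\langle\nabla f(z),p\rangle\le0$. As long as the segment from $z$ to $z+p$ stays in $\Omega$, Taylor's formula gives

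$$v\le-\eta+Lr^2/2=-\eta/2$$

along it. The segment therefore never leaves $\Omega$, and $v\le-\eta/2$ on a half ball of radius $r$.

On the ball $|z'|\le(R+2)\sigma$, the density of $Z$ is at least $c\sigma^{-n}$, with $c=c(n,\theta)>0$. This follows by considering only $t\in[\sigma/2,\sigma]$. Since $1\le\ell\le n$, we obtain

$$\mathbb E\,v(Z)_-\ge c'\eta\,(r/\sigma)^n\ge\frac1C\,\frac{\varepsilon^2}\gamma\Big(\frac\gamma L\Big)^{n/2}.$$

In both cases,

$$1\le\frac D{1-2\theta}\,\mathbb P(Z\in M)+C\Big(\frac L\gamma\Big)^{n/2}\frac\gamma{\varepsilon^2}\,\mathbb E\,v(Z)_- .$$

We sum over the iterations as in Theorem 3.1. ■

## 5.- A lower bound for all algorithms.

In this section an *algorithm* is any rule that chooses query points $y_1,y_2,\dots$, each as a Borel function of a random seed and of the previous answers. The answer at $y_k$ consists of $f$, $\nabla f$ and $H$ at that point. In Theorem 5.1 we allow it to contain the derivatives of all orders. The *cost* is the index of the first query that lies in the target set. The basic version of (2.1)–(2.2) has cost at most $N+1$.

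Let $L_1\ge\dots\ge L_n>0$. Take independent variables $X_i\in\{0,1\}$ with $\mathbb P(X_i=1)=L_i/(L_i+\gamma)$, and for $0\le m<n$ put

$$p_m=\mathbb P(X_1+\dots+X_n\le m).$$

In particular, $p_0=\prod_i(1+L_i/\gamma)^{-1}$.

**Theorem 5.1.** *Let $\Delta,\delta>0$, $0\le m<n$ and an integer $\bar N\ge1$ be given. There is a random $C^\infty$ function $f$ with*

$$|f|\le\Delta/2,\qquad -2\gamma I\preceq H\preceq\operatorname{diag}(L_1,\dots,L_n), \tag{5.1}$$

*which has the following property. For every algorithm and every $k\le\bar N$, with probability at least $(1-p_m)^k-\delta$, each of $H(y_1),\dots,H(y_k)$ has more than $m$ eigenvalues below $-\gamma$.*

**Proof:** The function oscillates at a single length scale, chosen at random among many. Small perturbations at all these scales conceal which one it is.

*A) The function.* Let $\tau>0$ be small, with $4\tau<\min\{1,\gamma,L_n\}$. Choose $1$-periodic $C^\infty$ functions $W_i$ such that

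$$-\gamma-2\tau\le W_i''\le L_i-2\tau ,$$

with $W_i''$ equal to its lower bound on one arc of $\mathbb R/\mathbb Z$ and to its upper bound on another, the two arcs having total length at least $1-\tau$. It suffices to mollify a step function of mean zero and integrate twice. As $\tau\to0$, the length of the first arc tends to $L_i/(L_i+\gamma)$.

Let $\zeta$ and $\omega$ be $C^\infty$ functions with values in $[0,1]$. The first has compact support in $]0,1[^n$ and equals one on $[\tau,1-\tau]^n$. The second is supported in $[-2,2]^n$ and equals one on $[-1,1]^n$. Fix an integer $J\ge\bar N^2\bar N!/\tau$. For parameters $\mu,\nu>0$, define

$$V(x)=\sum_{c\in\mathbb Z^n}\zeta(x-b-c)\,\mu^2\sum_{i=1}^nW_i\big(x_i/\mu+\beta_{c,i}\big),$$

$$Q_j(x)=\sum_{c\in\mathbb Z^n}\omega(x-c)\,\big\langle a_{j,c},(1,x-c)\big\rangle,\qquad 1\le j\le J .$$

The shift $b$ and the phases $\beta_c$ are uniform in $[0,1[^n$. The coefficients $a_{j,c}$ are uniform in $[-\nu,\nu[^{\,n+1}$. All are independent.

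First choose $\nu$ so small that $\|\nabla^2Q_j\|\le\tau/J$ everywhere. Then choose $\mu\le1/2$ so small that, everywhere and for all values of the random variables:

- $|V|+\|\nabla V\|_1\le\tau\nu$;
- $\nabla^2V$ is within $\tau$ of $\zeta\cdot\operatorname{diag}(W_i'')$, where $\zeta$ and $W_i''$ are evaluated as in the only term of $V$ that can be nonzero at that point.

This is possible because the quantities to be bounded are $O(\mu)$.

Let $r_{j+1}=\tau\mu r_j/4$, and let $j^*$ be uniform in $\{1,\dots,J\}$, independent of the rest. Put

$$f(x)=\sum_{j=1}^Jr_j^2\,Q_j(x/r_j)+r_{j^*}^2\,V(x/r_{j^*}).$$

For $r_1$ small enough, (5.1) holds.

*B) A simulated run.* Fix an algorithm, extended arbitrarily to sequences of answers that come from no function. Let $\tilde a$ be a family of coefficients with the same law as $a$, and let $\tilde Q=\sum_jr_j^2Q_j(\cdot/r_j)$ be formed with $\tilde a$. Let $U_1,U_2,\dots$ be uniform in $[0,1[^n$, and put $A_k=\operatorname{diag}(W_i''(U_{k,i}))$. The seed, $j^*$, $b$, $\tilde a$ and the $U_k$ are independent.

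Run the algorithm for $\bar N$ queries with the following answers. Write $\bar y_k=y_k/r_{j^*}$, and let $\iota(k)$ be the least $i\le k$ with $|\bar y_i-\bar y_k|_\infty\le4$. Answer the $k$-th query with the value and derivatives at $y_k$ of

$$x\mapsto\tilde Q(x)+\tfrac12\big\langle A_{\iota(k)}(x-y_{\iota(k)}),\,x-y_{\iota(k)}\big\rangle. \tag{5.2}$$

We call $k$ *fresh* if $\iota(k)=k$.

Say that a level $j$ is *detected* by a sequence of queries if $4r_{j+1}<|y_i-y_k|_\infty\le4r_j$ for some $i,k$. A sequence of $\bar N$ queries detects at most $\bar N^2$ levels. Once the seed, $\tilde a$ and the $U_k$ are fixed, the simulated run depends on $j^*$ only through the map $\iota$, which has at most $\bar N!$ possible values. So the simulated run detects $j^*$ with probability at most $\bar N^2\bar N!/J\le\tau$.

*C) Coupling with $f$.* We now assign the variables $a$ and $\beta$ while following the simulated run. A coefficient $a_{j,c}$ is assigned at the first query with $|y_k/r_j-c|_\infty\le2$. A phase $\beta_c$ is assigned at the first query with $\bar y_k\in b+c+[0,1[^n$. By default, we take $a_{j,c}=\tilde a_{j,c}$ and draw $\beta_c$ independently. Variables never reached also follow the default rule.

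There are two exceptions at each fresh $k$. Let $c_k$ be a point of $\mathbb Z^n$ nearest to $\bar y_k$. Neither $a_{j^*,c_k}$ nor the phase of the cell containing $\bar y_k$ has been assigned, since all earlier $\bar y_i$ are at distance greater than $4$ from $\bar y_k$. We set that phase equal to $U_k-\bar y_k/\mu$ modulo $1$, which determines $V$ near $\bar y_k$. We then set

$$a_{j^*,c_k}=\tilde a_{j^*,c_k}-\alpha_k\pmod{2\nu},$$

where

$$\alpha_k=\Big(V(\bar y_k)+\langle\nabla V(\bar y_k),c_k-\bar y_k\rangle,\ \nabla V(\bar y_k)\Big).$$

Neither $U_k$ nor $\tilde a_{j^*,c_k}$ has been used before. Thus every variable is uniform given everything revealed before it. The resulting $f$ has the law described in (A) and is independent of the seed.

Consider the following four events.

i) The simulated run detects $j^*$. This has probability at most $\tau$.

ii) Some $\bar y_k-b$ lies outside $[2\tau,1-2\tau]^n+\mathbb Z^n$. The simulated run is independent of $b$, so this has probability at most $4n\bar N\tau$.

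iii) Some $W_i''$ is not constant on $[U_{k,i}-2\tau,U_{k,i}+2\tau]$, with $k\le\bar N$. This has probability at most $9n\bar N\tau$.

iv) For some fresh $k$, the reduction modulo $2\nu$ changes $\tilde a_{j^*,c_k}-\alpha_k$. Since $|\alpha_k|_\infty\le\tau\nu$, this has probability at most $(n+1)\bar N\tau$.

Suppose that none of them occurs. Fix $k$ and put $i=\iota(k)$. By (i), $|\bar y_k-\bar y_i|_\infty\le\tau\mu$. The index $i$ is fresh, for otherwise $\bar y_{\iota(i)}$ would be within $2\tau\mu$ of $\bar y_k$, against the minimality of $i$.

By (ii) and (iii), $V$ is a quadratic with hessian $A_i$ on the cube $|x-\bar y_i|_\infty\le2\tau\mu$. On this cube $\omega(\cdot-c_i)=1$. So, by (iv), the change made in $a_{j^*,c_i}$ cancels exactly the first order Taylor polynomial of $V$ at $\bar y_i$. For every other fresh $i'$ we have $|c_{i'}-\bar y_k|_\infty>2$, and the change in $a_{j^*,c_{i'}}$ has no effect near $\bar y_k$.

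Hence $f$ coincides with (5.2) in a neighbourhood of $y_k$. By induction on $k$, the simulated run is the true run of the algorithm on $f$, and

$$\|H(y_k)-A_{\iota(k)}\|\le\tau .$$

*D) Conclusion.* Suppose in addition that each of $A_1,\dots,A_k$ has more than $m$ diagonal entries equal to $-\gamma-2\tau$. Then each of $H(y_1),\dots,H(y_k)$ has more than $m$ eigenvalues below $-\gamma$. As $\tau\to0$, the probability of this additional event tends to $(1-p_m)^k$, while the probabilities of (i)–(iv) tend to zero, uniformly over all algorithms. ■

Sum the probabilities in Theorem 5.1 over $0\le k\le\bar N$, let $\delta\to0$, and then let $\bar N\to\infty$. For every algorithm, the supremum over the functions satisfying (5.1) of the expected cost of reaching a point with at most $m$ eigenvalues below $-\gamma$ is at least

$$1/p_m. \tag{5.3}$$

We can now compare the two bounds. Given $L_1\ge\dots\ge L_n\ge0$, let $\mathcal F$ be the class of $C^2$ functions which satisfy (3.1) and whose $i$-th largest hessian eigenvalue is everywhere at most $L_i$. Let $\mathcal N$ be the infimum, over all algorithms, of the supremum over $\mathcal F$ of the expected cost of reaching $M$.

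**Theorem 5.2.** *Let $D=\prod_i(1+L_i/\gamma)$.*

*(a) There is an absolute constant $C$ such that*

$$D\ \le\ \mathcal N\ \le\ 1+2D\Big(1+C(1+\ln D)^2\,\frac{\gamma\Delta}{\varepsilon^2}\Big).$$

*(b) If the gradient requirement is removed from $M$, then $D\le\mathcal N\le D+1$.*

*(c) If $L_1>0$, the cost of every deterministic algorithm is unbounded on $\mathcal F$.*

*(d) Fix $n$, $\Delta$ and $L_1=\dots=L_n=L>0$. If $\gamma\to0$ and $\varepsilon/\gamma^{(n+2)/4}\to\infty$, then $\mathcal N\sim(L/\gamma)^n$. In particular, for $\gamma=\sqrt\varepsilon$ and $n\ge7$,*

$$\mathcal N\sim L^n\varepsilon^{-n/2}\qquad(\varepsilon\to0).$$

*Statement (d) also holds for the subclass of functions with $L$-Lipschitz gradient.*

**Proof:** The lower bounds are (5.3) with $m=0$. If some $L_i$ vanish, we use functions that do not depend on the corresponding variables; if all vanish, $D=1$ and the lower bound is trivial.

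The upper bound in (a) is Theorem 3.1 with $\theta=1/2$. For (b), run the basic version with an arbitrary $\varepsilon$, and let $\varepsilon\to\infty$ and then $\theta\to0$ in Theorem 3.1.

For (c), take $\delta<(1-p_0)^{\bar N}$ in Theorem 5.1. With positive probability, $f$ is then a function on which the first $\bar N$ queries all fail.

In (d), the second term in Theorem 4.1 is $o(\gamma^{-n})$ for each fixed $\theta$, and we let $\theta\to0$ afterwards. By (5.1), the functions in the lower bound have an $L$-Lipschitz gradient as soon as $2\gamma\le L$. ■

By (c), a deterministic curvilinear search that builds its trajectories and stepsizes from values of $f$ and its derivatives admits no bound on its number of evaluations that is uniform over $\mathcal F$, when $L_1>0$.

## 6.- Taking all the negative eigenvalues into account.

Section 4 of [1] computes the second derivative of $f$ along Auslender's trajectory at a stationary point, and finds the sum of all the negative eigenvalues. This suggests asking that the whole of $H_-$ be small.

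Let $\mathcal F_T$ be the class of $C^2$ functions which satisfy (3.1) and $\operatorname{tr}H_+\le T$ everywhere. On this class, (3.2) holds with $D=e^{T/\gamma}$, so Theorem 3.1 controls the spectral norm of $H_-$ at a cost independent of $n$. The same is possible for the Frobenius norm $\|\cdot\|_F$, but not for the trace.

**Theorem 6.1.** *Let $0<\Gamma<T$.*

*(a) Run (2.1)–(2.2) with $\gamma=\Gamma^2/(3T)$, and stop when $|\nabla f(z_k)|\le\varepsilon$ and $\|H(z_k)_-\|_F\le\Gamma$. For $f\in\mathcal F_T$, in any dimension,*

$$\mathbb E\,N\le4\,e^{3T^2/\Gamma^2}\Big(1+C\,\frac{T^3\Delta}{\Gamma^2\varepsilon^2}\Big),$$

*where $C$ is an absolute constant.*

*(b) If $\Gamma\le T/2$ and $n=\lfloor T^2/(4\Gamma^2)\rfloor$, every algorithm has worst-case expected cost at least $e^{n/8}$ on $\mathcal F_T$ for reaching $\|H_-\|_F\le\Gamma$.*

*(c) There is $c>0$, depending only on $\Gamma/T$, such that for every $n$, every algorithm has worst-case expected cost at least $e^{cn}$ on $\mathcal F_T$ for reaching $\operatorname{tr}H_-\le\Gamma$.*

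**Proof:** (a) Take $D=e^{T/\gamma}$ and $\theta=1/2$ in section 3, and let $M'$ be the new stopping set. Suppose that $z\in S\setminus M'$ and $v(z)\ge-\eta$. By Lemma 3.1, $z\in M$, and so

$$\Gamma^2<\|H(z)_-\|_F^2\le\gamma\operatorname{tr}H(z)_- .$$

Thus $\operatorname{tr}H(z)_->3T$, and

$$\det\Phi'(z)\le e^{\operatorname{tr}H(z)/\gamma}\le e^{-2T/\gamma}\le1/4 .$$

It follows that

$$\mathbf 1_S\det\Phi'\le\tfrac14+D(\mathbf 1_{M'}+C_{1/2}\,v_-).$$

Lemma 3.3 then gives (3.10) for $M'$, with $1/(4D)$ on the left. We sum as before and use $\ell\le4T/(3\gamma)$.

(b) Apply (5.3) with $L_i=\gamma=T/n$ and $m=\lfloor n/4\rfloor$. A hessian with more than $m$ eigenvalues below $-T/n$ has $\|H_-\|_F^2>T^2/(4n)\ge\Gamma^2$. Hoeffding's inequality gives $p_m\le e^{-n/8}$.

(c) Put $q=2\Gamma T/(T-\Gamma)$, so that $\Gamma/q<T/(T+q)$. Apply (5.3) with $L_i=T/n$, $\gamma=q/n$ and $m=\lfloor n\Gamma/q\rfloor$. A hessian with more than $m$ eigenvalues below $-q/n$ has $\operatorname{tr}H_->\Gamma$. Hoeffding's inequality gives $p_m\le e^{-cn}$, with

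$$c=2\Big(\frac T{T+q}-\frac\Gamma q\Big)^2 .\qquad\blacksquare$$
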